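# Admissible Poisson Hidden-Data Spaces for Maximum-Likelihood Image Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*The standard EM and SAGE algorithms for emission imaging use hidden Poisson counts from which the measurements are recovered one event at a time. Admissibility requires much less, since any parameter-free randomization of the hidden data will do. This paper asks whether that freedom yields new hidden-data spaces, among those made of finitely many independent Poisson counts with means affine in the image. Continuing the likelihood to negative intensities gives a necessary condition for admissibility. If each hidden count depends on at most one pixel, the condition is sufficient and nothing new arises. The minimally informative spaces of this kind are exactly the splittings of the background that one ordering of the detectors sorts. A single count that couples the pixels changes the answer. For a family of models with very heavy scatter and background, the condition gives the exact threshold, which is approached by processing events in blocks. With $p$ pixels, the gain in contrast over event-by-event rules approaches $p$ in one example, and it is at most $2p$ throughout the family. Deciding admissibility is therefore coNP-hard in general, although it is a linear program for uncoupled spaces.*

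## I. INTRODUCTION

Emission tomography and photon-limited imaging produce independent Poisson measurements whose means are affine in the unknown image. An expectation-maximization (EM) algorithm for such data is built on a complete-data space, and the information in that space governs its local convergence rate [2, 3]. Fessler and Hero [1] turned this relationship into a design method. They shift each pixel intensity in the hidden counts, borrowing the shift from the background or, in their space-alternating generalized EM (SAGE) method, from the pixels held fixed. They left open whether better complete-data spaces exist.

Their definition of an admissible space is far broader than their constructions. The definition lets the measurements be *any* randomized function of the hidden data, provided the randomization does not involve the parameters being updated. The constructions only add counts together, and the constraints on the shifts are imposed to make that addition possible. This suggests a question: *can a Poisson hidden-data space be admissible even though no rule for sending its individual events to detectors produces the measurements?*

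Related work falls into three groups. The first optimizes within a chosen family of augmentations [1, 3–5], or compares separable surrogate functions without reference to hidden data [6, 7]. It does not determine which spaces are admissible.

The second concerns Blackwell's comparison of experiments [8], of which admissibility is an instance. For linear Gaussian models with known covariance, Hansen and Torgersen [9] showed that the Fisher information matrices decide the comparison. For Poisson models, scalar receivers are compared in [10]. Tsang [11] obtains affine maps of intensities after assuming that the processing is local. Surgailis [12] proved a related positivity theorem for operators prescribed on all intensities. Here the randomization is prescribed only on an affine family of intensities, which leaves much more freedom.

The third concerns finitely many parameter values. There, zonotope containment is necessary but not sufficient for Blackwell dominance [13], and joint processing of repeated observations can outperform separate processing [14, 15]. Those large-sample theorems do not apply here, because one randomization must be exact for every image and must also cope with arbitrarily small counts.

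We show that the answer is no when each hidden count sees at most one pixel. It is yes, for any number $p\ge2$ of pixels, once a single count is allowed to see them all.

Section II states the problem and derives a necessary condition. Section III classifies the separable spaces. Section IV treats a family of coupled spaces, and Section V gives the computational consequences. The Appendix contains the block construction.

## II. HIDDEN-DATA SPACES

### A. Problem

The image is $\lambda\in[0,\infty)^p$. The measurements are independent variates

$$Y_n\sim\text{Poisson}\{\bar y_n(\lambda)\},\qquad \bar y(\lambda)=A\lambda+r,\qquad n=1,\dots,N,$$

with $A$ and $r$ nonnegative and known. For a SAGE update, $\lambda$ consists of the pixels in the current index set, and the other pixels are absorbed into $r$.

A *Poisson space* is a finite vector $X$ of independent variates

$$X_j\sim\text{Poisson}\{\bar x_j(\lambda)\},\qquad \bar x(\lambda)=B\lambda+s,$$

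with $B$ and $s$ nonnegative. We write $f_X$ and $f_Y$ for the probability mass functions, $'$ for transpose, and $[t]_+=\max(t,0)$.

*Definition 1:* $X$ is *admissible* for $Y$, written $X\succeq Y$, if some conditional distribution $K(y|x)$ not depending on $\lambda$ satisfies

$$f_Y(y;\lambda)=\sum_x K(y|x)\,f_X(x;\lambda)\qquad\text{for all } y \text{ and all } \lambda\ge0. \tag{1}$$

This is Definition 1 of [1], with the joint distribution left to the designer.

*Definition 2:* A *routing* from $X$ to $Y$ is a matrix $C$ satisfying

$$c_{nj}\ge0,\qquad \sum_n c_{nj}\le1,\qquad CB=A,\qquad Cs\le r. \tag{2}$$

Given a routing, send each event of $X_j$ independently to detector $n$ with probability $c_{nj}$, discard the unsent events, and add Poisson background with mean $r-Cs$. The result is distributed as $Y$, so $X\succeq Y$. All the spaces in [1] are admissible for this reason.

### B. Negative Intensities

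Equation (1) is required only for physical images, but it persists for unphysical ones. (Analyticity constrains exact simulation in a similar way for Bernoulli factories [16].)

**Theorem 1:** *If a Poisson space $X$ is admissible for $Y$, then*

$$\sum_n[-\bar y_n(\lambda)]_+\;\le\;\sum_j[-\bar x_j(\lambda)]_+\qquad\text{for all }\lambda\in\mathbb R^p. \tag{3}$$

*Proof:* The function $f_X(x;\lambda)=\prod_j e^{-\bar x_j}\bar x_j^{x_j}/x_j!$ is entire in $\lambda$. Where all $|\bar x_j|\le R$, it is bounded by the summable function $\prod_j e^RR^{x_j}/x_j!$. Both sides of (1) are therefore entire, so (1) holds for every real $\lambda$. Taking absolute values and summing over $y$ gives

$$\sum_y|f_Y(y;\lambda)|\le\sum_x|f_X(x;\lambda)|.$$

The right side equals $\exp\sum_j(|\bar x_j|-\bar x_j)=\exp\big(2\sum_j[-\bar x_j]_+\big)$, and the left side has the same form. □

Thus randomization cannot increase the total negative intensity.

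## III. SEPARABLE SPACES

A Poisson space is *separable* if each count depends on at most one pixel, so that its unpenalized M-step splits into scalar problems. Every Poisson space for a single-pixel update is separable.

In this section we assume that $A$ has no zero row or column, and we drop hidden counts that depend on no pixel. The counts of pixel $k$ are indexed by $j\in\mathcal J_k$ and have means $b_j(\lambda_k+z_j)$, with $b_j>0$ and $z_j\ge0$. Putting $\lambda=-v$ turns (3) into

$$\sum_n[(Av)_n-r_n]_+\le\sum_k\psi_k(v_k),\qquad \psi_k(t)=\sum_{j\in\mathcal J_k}b_j[t-z_j]_+. \tag{4}$$

### A. Admissibility

**Theorem 2:** *For a separable Poisson space $X$, the following are equivalent: (i) $X\succeq Y$; (ii) inequality (3) holds; (iii) there is a routing from $X$ to $Y$.*

*Proof:* Only the implication from (ii) to (iii) remains. We use a greedy argument in the manner of Edmonds [17]. Letting $v_k\to\infty$ in (4), with the other coordinates zero, shows that $\sum_na_{nk}\le\sum_{j\in\mathcal J_k}b_j$.

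Fix an ordering $o$ of the detectors. For each pixel $k$, lay intervals of lengths $b_j$, $j\in\mathcal J_k$, end to end from the origin in order of increasing $z_j$. Lay a second row of intervals, of lengths $a_{nk}$, from the origin in the order $o$. Let $c^o_{nj}$ be the fraction of interval $j$ covered by interval $n$. Then $C^o$ satisfies the first three conditions of (2).

Let $I$ be an initial segment of $o$. For each $k$, let $v_k$ be the shift $z_j$ of a count whose closed interval contains the point $\sum_{n\in I}a_{nk}$. For $j\in\mathcal J_k$, the sum $\sum_{n\in I}c^o_{nj}$ is $1$ if $z_j<v_k$ and $0$ if $z_j>v_k$. Hence

$$\sum_k\psi_k(v_k)=\sum_k\sum_{j\in\mathcal J_k}\sum_{n\in I}c^o_{nj}b_j(v_k-z_j)=\sum_{n\in I}\big((Av)_n-(C^os)_n\big).$$

The left side of (4) is at least $\sum_{n\in I}((Av)_n-r_n)$. Therefore

$$\sum_{n\in I}r_n\ge\sum_{n\in I}(C^os)_n. \tag{5}$$

Suppose that $r$ lies outside the closed convex set $\operatorname{conv}\{C^os\}+[0,\infty)^N$, where the hull is over all orderings. Then some $w\ge0$ has $w'r<w'C^os$ for every $o$. Choose $o$ to list the $w_n$ in decreasing order. The vector $w$ is a nonnegative combination of indicators of initial segments of $o$, so (5) gives a contradiction. Thus some convex combination $C$ of the $C^o$ has $Cs\le r$, and it is a routing. □

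Suppose all counts of pixel $k$ share one shift $z_k$. Then $s=Bz$, so $Cs=Az$ whenever $CB=A$. Such a space is admissible exactly when $\sum_{j\in\mathcal J_k}b_j\ge\sum_na_{nk}$ for each $k$ and $Az\le r$. The constraints (21), (30) and (49) of [1] are therefore necessary. Neither extra sensitivity nor a more elaborate randomization permits a larger shift.

### B. Minimal Spaces

A *splitting* is an array $z_{nk}\ge0$, defined where $a_{nk}>0$, with $\sum_ka_{nk}z_{nk}=r_n$ for each $n$. It gives the admissible separable space

$$X^z_{nk}\sim\text{Poisson}\{a_{nk}(\lambda_k+z_{nk})\}.$$

The splitting is *sorted* if there is one ordering of the detectors along which $z_{nk}$ is nondecreasing for every $k$.

An admissible separable space $X$ is *minimal* if every admissible separable $\tilde X$ with $X\succeq\tilde X$ also has $\tilde X\succeq X$. Two spaces that are admissible for each other are *equivalent*.

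**Theorem 3:** *Every admissible separable Poisson space $X$ satisfies $X\succeq X^z$ for some sorted splitting $z$. Distinct sorted splittings are incomparable. Up to equivalence, the minimal separable spaces are exactly the sorted splittings.*

*Proof:* Apply the routing from Theorem 2, keeping the events of different pixels apart. Give the leftover background of each detector to any pixel that it sees. This shows that $X\succeq X^{z^0}$ for some splitting $z^0$.

Write $\psi^z_k(t)=\sum_na_{nk}[t-z_{nk}]_+$. These functions vanish at zero. Hence Theorem 2, applied with $X^{\tilde z}$ in place of $Y$, gives

$$X^z\succeq X^{\tilde z}\iff\psi_k^{\tilde z}\le\psi_k^z\ \text{ for all }k. \tag{6}$$

The splittings $z$ with $X^{z^0}\succeq X^z$ therefore form a compact set. Choose one that minimizes $\sum_{n,k}a_{nk}z_{nk}^2$.

We show that it is sorted by a rearrangement argument (cf. [18]). Draw an arrow from detector $n$ to detector $m$ if some pixel $k$ seen by both has $z_{nk}>z_{mk}$. Suppose there is a directed cycle. For each arrow of the cycle in turn, using its pixel $k$, decrease $a_{nk}z_{nk}$ by $\delta$ and increase $a_{mk}z_{mk}$ by $\delta$.

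Every detector regains what it loses. For small $\delta>0$, each move brings two shifts closer together while preserving their weighted mean. By convexity no $\psi_k^z$ increases, and the sum of squares strictly decreases. This contradicts the choice of $z$. The arrows are thus acyclic, and an ordering in which they all point backward sorts $z$.

Next let $z$ be sorted, and suppose $X^z\succeq X^{\tilde z}$ for a splitting $\tilde z$. Fix a pixel $k$ and an initial segment $I$ of the sorting order. Choose $t$ with $z_{nk}\le t$ on $I$ and $z_{nk}\ge t$ off $I$. By (6),

$$\sum_{n\in I}a_{nk}(t-\tilde z_{nk})\le\psi_k^{\tilde z}(t)\le\psi^z_k(t)=\sum_{n\in I}a_{nk}(t-z_{nk}).$$

So $\sum_{n\in I}a_{nk}\tilde z_{nk}\ge\sum_{n\in I}a_{nk}z_{nk}$. Summed over $k$, both sides equal $\sum_{n\in I}r_n$. Equality therefore holds for every $k$ and $I$, which gives $\tilde z=z$.

Finally, suppose $z$ is sorted and $X^z\succeq\tilde X$, with $\tilde X$ admissible and separable. Then $\tilde X\succeq X^{\tilde z}$ for some splitting $\tilde z$, which must equal $z$. Hence $X^z$ is minimal. Conversely, a minimal space is equivalent to the sorted splitting below it. □

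The space $X^2$ of [1] has $z_{nk}=r_n/\sum_la_{nl}$. It is sorted, and hence minimal. The space $X^3$ of [1], with shifts $m_k$, is minimal only when $Am=r$, since otherwise the leftover background can be added to its counts.

### C. Fisher Information

Randomization cannot increase Fisher information. By Theorem 3, any design criterion that increases with the Fisher information $F_X$ can be optimized over splittings alone.

For example, fix $\lambda>0$ and weights $w_k>0$. For a splitting,

$$\sum_kw_k^2\,[F_X(\lambda)]_{kk}=\sum_n\sum_k\frac{w_k^2a_{nk}}{\lambda_k+z_{nk}}.$$

Minimizing this is a separate convex problem for each detector. The Karush-Kuhn-Tucker conditions give

$$z_{nk}=[w_kt_n-\lambda_k]_+,$$

where $t_n$ solves $\sum_ka_{nk}z_{nk}=r_n$. This design, which is sorted by $t_n$, minimizes the weighted information among all admissible separable Poisson spaces.

## IV. COUPLED SPACES

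### A. Models with Heavy Scatter

Treat a background level $T>0$ as an additional, known pixel, and put

$$u=(u_0,\dots,u_p)'=(T,\lambda_1,\dots,\lambda_p)',\qquad d=\mathbf 1'u.$$

Let $H$ be a nonnegative $J\times(p+1)$ matrix with unit column sums and full column rank. Let $G$ be a real $N\times(p+1)$ matrix with zero column sums. For $\sigma>N\max|g_{nk}|$, consider

$$\bar y=Gu+\frac{\sigma d}{N}\mathbf 1,\qquad \bar x=(Hu,\;2\sigma d). \tag{7}$$

The measurements consist of a contrast pattern $Gu$ on top of uniform scatter and background. The hidden data consist of $J$ *resolved* counts and one *total* count, which sees all pixels equally. Define

$$\mathcal V=\{v\in\mathbb R^{p+1}:\mathbf 1'v=0\},\qquad \theta=\max_{0\ne v\in\mathcal V}\frac{\|Gv\|_1}{\|Hv\|_1}.$$

**Theorem 4:** *Consider the model (7).*

*(a) If $\theta>1$, then $X$ is not admissible for $Y$, whatever $\sigma$ and $T$ may be.*

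*(b) If $\theta<1$, then $X$ is admissible for $Y$ whenever*

$$\sigma\ge2^{\Lambda^c},\qquad T\ge\sigma^{\Lambda^c}. \tag{8}$$

*Here $c$ is an absolute integer constant, and $\Lambda\ge2$ is any upper bound on $N$, $J$, $1/(1-\theta)$, and the absolute entries of $G$ and of a left inverse of $H$.*

Part (a) is Theorem 1 evaluated where $d=0$. Part (b) shows that this test gives the exact threshold when scatter and background are large enough. Both parts are proved in the Appendix.

### B. A Negative Image

Take $N=J=p+1$, $H=I$, and $G=\theta\big(\tfrac1{p+1}\mathbf 1\mathbf 1'-I\big)$ with $\theta>0$. Then

$$\bar y_n=\frac{\sigma+\theta}{p+1}\,d-\theta u_n,\qquad n=0,\dots,p. \tag{9}$$

The hidden data are direct counts of the pixels together with the total count. The measurements form a photographic negative with contrast $\theta$.

**Corollary 1:** *Let $p\ge2$ and $1/p<\theta<1$, and assume (8). Then $X$ is admissible for the measurements (9), but there is no routing from $X$ to them.*

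*Proof:* Admissibility follows from Theorem 4. A routing would give $\bar y_n=\sum_{k=0}^pc_{nk}u_k+e_nd$ with all $c_{nk}\ge0$, where the added background is absorbed into $c_{n0}T$. Comparing with (9) shows that $c_{n1}=c_{nn}+\theta\ge\theta$ for each $n\ne1$. The condition $\sum_nc_{n1}\le1$ then forces $p\theta\le1$. □

The mechanism is already visible for pairs of events. Put $\pi=u/d$ and $\bar\zeta=\sum_n\zeta_n$. One detected event has generating function $a\bar\zeta-t\pi'\zeta$, where $t=\theta/\sigma$ and $a=(1+t)/(p+1)$. Let $\Sigma$ be the sum of all monomials of degree two in $\zeta$, and let $\Sigma_k$ be the sum of those not involving $\zeta_k$. Then

$$(a\bar\zeta-t\pi'\zeta)^2=(a^2\bar\zeta^2-2at\,\Sigma)+2at\sum_k\pi_k\Sigma_k+t^2(\pi'\zeta)^2.$$

For $2t\le a$, all three terms have nonnegative coefficients. They can be sampled using zero, one and two resolved events respectively. A pair of detected events thus consumes $pt+O(t^2)$ resolved events on average, against $2pt$ when the two are generated separately. Longer blocks raise this saving from a factor of $2$ toward a factor of $p$.

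### C. Size of the Gain

Within the family (7), this example is extremal up to a factor of two.

**Proposition 1:** *In the model (7), if $\theta\le1/(2p)$, then a routing exists for all sufficiently large $\sigma$.*

*Proof:* The subspace $G\mathcal V$ has dimension at most $p$. By Auerbach's lemma, it has a basis of vectors $g^i$ with $\|g^i\|_1=1$ in which every $g\in G\mathcal V$ has coordinates of magnitude at most $\|g\|_1$. Put $\gamma_n=\sum_i|g^i_n|$. Then $\sum_n\gamma_n\le p$, and $|(Gv)_n|\le\theta\gamma_n\|Hv\|_1$ on $\mathcal V$.

The Hahn-Banach theorem gives numbers $|f_{nj}|\le\theta\gamma_n$ with $(Gv)_n=\sum_jf_{nj}(Hv)_j$ on $\mathcal V$. Set $c_{nj}=f_{nj}+\theta\gamma_n$. This matrix is nonnegative, and its column sums are at most $2p\theta\le1$.

Since $\mathbf 1'Hv=0$ on $\mathcal V$, the matrix $CH-G$ vanishes on $\mathcal V$. Hence $CHu-Gu=de$ for a fixed vector $e$. Route the resolved counts by $C$, and send each event of the total count to detector $n$ with probability $(\sigma/N-e_n)/(2\sigma)$. For large $\sigma$ these probabilities are nonnegative and sum to at most one. □

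## V. COMPUTATION

For Gaussian models, admissibility is an eigenvalue test [9]. For separable Poisson spaces, Theorem 2 reduces it to the linear program (2). The general Poisson case is harder.

**Theorem 5:** *Given nonnegative rational $A$, $r$, $B$ and $s$ in binary, deciding whether $X\succeq Y$ is coNP-hard.*

*Proof:* For a connected graph with vertices $0,\dots,p$ and edge set $\mathcal E$, let

$$\phi=\min_S\frac{|\partial S|}{|S|\,(p+1-|S|)},$$

where $S$ ranges over nonempty proper vertex sets and $\partial S$ is the set of edges leaving $S$. Deciding whether $\phi\le\phi_0$ is NP-complete [19]. We may assume that $\phi_0$, like $\phi$, is a fraction in $(0,1]$ with denominator at most $(p+1)^2$. Put $\kappa=\phi_0+\tfrac12(p+1)^{-4}$.

Index the rows of $H$ by oriented edges and the rows of $G$ by ordered pairs of distinct vertices, and set

$$(Hu)_{kl}=\frac{d+u_k-u_l}{2|\mathcal E|},\qquad (Gu)_{kl}=\frac{\kappa\,(u_k-u_l)}{2|\mathcal E|}.$$

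Then $H$ is nonnegative, and both matrices have the required column sums. One recovers $d$ by summing $Hu$, and each $u_k-u_l$ by summing edge differences along a path. So $H$ has a left inverse with entries of magnitude at most $|\mathcal E|+1$. Decomposing $v$ into its level sets gives

$$\theta=\kappa\max_{v\text{ nonconstant}}\frac{\sum_{k<l}|v_k-v_l|}{\sum_{\{k,l\}\in\mathcal E}|v_k-v_l|}=\frac\kappa\phi.$$

If $\phi\le\phi_0$, then $\theta>1$. Otherwise $\phi\ge\phi_0+(p+1)^{-4}$, so $1-\theta\ge\frac12(p+1)^{-4}$. Take $\Lambda=2(p+1)^4$ and impose equality in (8). The numbers $\sigma$ and $T$ have polynomially many bits. By Theorem 4, $X\succeq Y$ exactly when $\phi>\phi_0$. □

## VI. DISCUSSION

For separable Poisson spaces, mixing background events into the emission counts, as in [1], is the only available way to reduce information. A designer of such spaces can restrict attention to sorted splittings, although a splitting with many distinct shifts per pixel generally requires a scalar search in the M-step. For coupled spaces, admissibility is strictly broader than the physical picture of events being sent to detectors.

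The results concern exact admissibility and hidden Poisson counts with affine means. They do not cover other hidden distributions, and Theorem 4 does not decide the case $\theta=1$. The construction in the Appendix is an existence proof. Its constants are very large, and we do not know an efficient E-step for it. Whether block constructions can accelerate a practical reconstruction algorithm remains open.

## VII. APPENDIX: PROOF OF THEOREM 4

For the three lemmas, assume $\theta<1$ and put

$$\rho=\frac{1+\theta}2,\qquad \tilde G=G/\rho,\qquad \vartheta=\theta/\rho<1,\qquad\beta=\mathbf 1/N.$$

Then $\|\tilde Gv\|_1\le\vartheta\|Hv\|_1$ on $\mathcal V$. Also $1/(1-\vartheta)\le2\Lambda$ and $p+1\le J\le\Lambda$. Constants implied by $O(\cdot)$ are absolute.

A *form* is a homogeneous polynomial. The *norm* of a polynomial is the sum of the absolute values of its coefficients, and it is submultiplicative.

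A *table* of order $q$ is a real array $D(y|\mathbf j)$, where $y$ ranges over a finite set and $\mathbf j\in\{1,\dots,J\}^q$. It is *balanced* if $\sum_yD(y|\mathbf j)=0$ for every $\mathbf j$. It represents the forms

$$D[u](y)=\sum_{\mathbf j}D(y|\mathbf j)\prod_{i=1}^q(Hu)_{j_i}.$$

**Lemma 1:** *Let $P(y;u)$ be forms of degree $q$ in $u$, each of norm at most $\eta$, with $\sum_yP(y;u)=0$. Then $P=D[u]$ for a balanced table whose entries have magnitude at most $\eta\Lambda^q$.*

*Proof:* Let $H^+$ be the left inverse of $H$. The monomial $u_{k_1}\cdots u_{k_q}$, with $k_1\le\dots\le k_q$, is represented by the array $\prod_iH^+_{k_ij_i}$. Extend this assignment linearly. □

For a block length $\ell$, let $\mathcal Y_\ell$ be the set of nonnegative integer $N$-vectors with sum $\ell$. For $0\le q\le\ell$, define forms $M_q[u](y)$ by

$$\sum_{y\in\mathcal Y_\ell}M_q[u](y)\,\zeta^y=(\beta'\zeta)^{\ell-q}\big(\zeta'(d\beta+\tilde Gu)\big)^q. \tag{10}$$

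Setting $\zeta=\mathbf 1$ shows that $\sum_yM_q[u](y)=d^q$.

Put $h=16N^2J^2$. Choose an integer $L\le\Lambda^{O(1)}$ such that

$$4(\ell+1)^N\vartheta^{\ell/h}\le1\qquad\text{for all }\ell\ge L. \tag{11}$$

This is possible because $\vartheta\le e^{-1/(2\Lambda)}$.

**Lemma 2:** *For $\ell\ge L$ and $1\le q\le\ell$, there is a balanced table $D_q$ such that $D_q[v]=M_q[v]$ for all $v\in\mathcal V$, and*

$$\sum_{y\in\mathcal Y_\ell}\max_{\mathbf j}|D_q(y|\mathbf j)|\le\tfrac12. \tag{12}$$

*Proof:* First suppose $qh\le\ell$. Apply the Hahn-Banach theorem to each row of $\tilde G$, and subtract the column means from the resulting matrix. This gives a matrix $C$ with $CHv=\tilde Gv$ on $\mathcal V$, zero column sums, and $|c_{nj}|\le2$. Write $c_j$ for its columns, and let $D_q(\cdot|\mathbf j)$ be the coefficients of

$$(\beta'\zeta)^{\ell-qh}\prod_{i=1}^q\Big[(\beta'\zeta)^{h-1}(c_{j_i}'\zeta)\Big].$$

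This table is balanced and agrees with (10) on $\mathcal V$.

The coefficient of $\zeta^y$ in $(\beta'\zeta)^{h-1}(c_j'\zeta)$ is the multinomial$(h,\beta)$ probability of $y$, multiplied by $h^{-1}\sum_ny_nNc_{nj}$. That multiplier is an average of $h$ independent centered variables bounded by $2N$. Each bracket therefore has norm at most $2N/\sqrt h=1/(2J)$. Summing over the $J^q$ values of $\mathbf j$ bounds the left side of (12) by $2^{-q}$.

Now suppose $qh>\ell$. The inequality $\|\tilde Gv\|_1\le\vartheta\|Hv\|_1$ extends to complex $v$ with $\mathbf 1'v=0$. To see this, apply it to $\operatorname{Re}(e^{i\varphi}v)$ and average over $\varphi$.

For each $\zeta$ on the torus $|\zeta_1|=\dots=|\zeta_N|=1$, the complex Hahn-Banach theorem then gives $f\in\mathbb C^J$ with $\|f\|_\infty\le\vartheta$ and $\zeta'\tilde Gv=f'Hv$ on $\mathcal V$. Since $|\beta'\zeta|\le1$, the form

$$\operatorname{Re}\Big[\zeta^{-y}(\beta'\zeta)^{\ell-q}(\zeta'\tilde Gv)^q\Big],\qquad v\in\mathcal V,$$

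is represented by a real array with entries of magnitude at most $\vartheta^q$. The forms on $\mathcal V$ having such a representation make up a compact convex set. That set contains the average over the torus, which is $M_q[v](y)$.

Choose such a representation for each $y$, and subtract the mean over $y$ to balance the table. This changes nothing on $\mathcal V$, where $\sum_yM_q[v](y)=0$. The entries now have magnitude at most $2\vartheta^q$. Since $|\mathcal Y_\ell|\le(\ell+1)^N$, (11) gives (12). □

**Lemma 3:** *There is an absolute constant $c_0$ with the following property. Let $\ell\ge L$ and $0<\epsilon\le\Lambda^{-c_0\ell}$. Let $\pi$ be a probability vector, and let $\ell$ independent events each have label $j$ with probability $\epsilon(H\pi)_j$ and be blank otherwise. Then a randomization not depending on $\pi$ converts these events into a multinomial$(\ell,\beta+\epsilon\tilde G\pi)$ vector. For every input, it gives each $y\in\mathcal Y_\ell$ probability at least $\frac14N^{-\ell}$.*

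*Proof:* The number of labelled events equals $q$ with probability $\omega_q=\binom\ell q\epsilon^q(1-\epsilon)^{\ell-q}$, which does not depend on $\pi$. Given $q$, the labels are independent with distribution $H\pi$. Since

$$\beta+\epsilon\tilde G\pi=(1-\epsilon)\beta+\epsilon(\beta+\tilde G\pi),$$

the target distribution is $\sum_q\omega_qM_q[\pi]$.

For $q\ge1$, (12) and $|\mathcal Y_\ell|\le N^\ell$ provide a probability vector $\alpha_q$ on $\mathcal Y_\ell$ with

$$\alpha_q(y)+D_q(y|\mathbf j)\ge\tfrac12N^{-\ell}\qquad\text{for all }y,\mathbf j.$$

This also holds for $q=0$ with $\alpha_0=M_0$ and $D_0=0$.

For $q\ge1$, the forms $M_q[u]-D_q[u]-d^q\alpha_q$ sum to zero over $y$. They vanish on $\mathcal V$, so they are divisible by $d$. Lemma 1 gives a balanced table $R_{q-1}$ of order $q-1$ with

$$M_q[u]=d^q\alpha_q+D_q[u]+d\,R_{q-1}[u]. \tag{13}$$

The forms being divided have norm $\Lambda^{O(\ell)}$. The division can be done by changing variables from $u_0$ to $d$ and back, which multiplies norms by at most $(p+1)^{2\ell}$. The entries of $R_{q-1}$ are therefore bounded by $\Lambda^{O(\ell)}$.

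When there are $q$ labelled events, with labels $\mathbf j$, draw the output from

$$K_q(y|\mathbf j)=\alpha_q(y)+D_q(y|\mathbf j)+\frac{\omega_{q+1}}{\omega_q}R_q(y|\mathbf j),$$

omitting the last term if $q=\ell$. These numbers sum to one over $y$. Since $\omega_{q+1}/\omega_q\le2\ell\epsilon$, they are at least $\frac14N^{-\ell}$ when $c_0$ is large enough. Finally, (13) with $u=\pi$ gives $\sum_q\omega_qK_q[\pi]=\sum_q\omega_qM_q[\pi]$. □

*Proof of Theorem 4:* (a) Choose $v\in\mathcal V$ with $\|Gv\|_1>\|Hv\|_1$. After perturbing and rescaling, we may assume $v_0=T$. At $\lambda=(v_1,\dots,v_p)'$ we have $d=0$, $\bar y=Gv$ and $\bar x=(Hv,0)$. Both vectors sum to zero, so their negative parts total half their $\ell_1$ norms. This violates (3).

(b) Put $\epsilon=\rho/\sigma$. For a large enough $c$, (8) makes Lemma 3 applicable to every $\ell\in[L,2L)$.

Label each resolved event by its index $j$. Retain each event of the total count with probability $(1/\epsilon-1)/(2\sigma)$, which lies in $[0,1]$, and call the retained events blank. Put all these events in random order. Their number $m$ is Poisson with mean $\tau=d/\epsilon$. Given $m$, they are independent and distributed as in Lemma 3, with $\pi=u/d$.

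If $m\ge L$, cut the sequence into blocks with lengths in $[L,2L)$. Apply Lemma 3 to each block, add the outputs, and retain each output event with probability $\rho$. Given $m$, the result has generating function

$$\big(1-\rho+\rho\,\zeta'(\beta+\epsilon\tilde G\pi)\big)^m.$$

If this held for all $m$, the output would be Poisson with mean $\tau\rho(\beta+\epsilon\tilde G\pi)=\bar y$, as required.

If $m<L$, output the zero vector. The required distribution minus the actual one is then

$$e^{-\tau}\sum_{m<L}\frac{\epsilon^{-m}}{m!}P_m(y;u), \tag{14}$$

where

$$\sum_yP_m(y;u)\,\zeta^y=\big((1-\rho)d+\rho\,\zeta'(d\beta+\epsilon\tilde Gu)\big)^m-d^m.$$

The $P_m(y;u)$ are forms of degree $m$ with norm $\Lambda^{O(L)}$. They sum to zero over $y$, and they vanish unless $\mathbf 1'y<L$.

The background now lets us move this error onto larger counts. Because $u_0=T$, we may multiply $P_m$ by $(u_0/T)^{L-m}$ without changing its value, which makes it a form of degree $L$. By Lemma 1, (14) equals $e^{-\tau}U[u]/L!$ for a balanced table $U$ of order $L$ with

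$$|U(y|\mathbf j)|\le\frac{L!\,(2\sigma)^L\Lambda^{O(L)}}{T}.$$

The probability that the sequence consists of exactly $L$ events, all labelled, with labels $\mathbf j$, is $e^{-\tau}\prod_i(Hu)_{j_i}/L!$. Adding $U(y|\mathbf j)$ to the output probabilities for these inputs therefore cancels (14) exactly.

It remains to check that the corrected probabilities are nonnegative. Before the correction, Lemma 3 and the final thinning give every $y$ with $\mathbf 1'y\le L$ a probability of at least

$$\tfrac14N^{-L}(1-\rho)^L\ge\Lambda^{-O(L)}$$

for each such input. For a large enough $c$, (8) makes this exceed $|U(y|\mathbf j)|$. Since $U$ is balanced, the corrected rule is a conditional distribution. It does not depend on $\lambda$, and it satisfies (1). □
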